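# AN EXACT CONDITION FOR THE LIMIT-POINT THEOREM OF LINEARLY CONSTRAINED PROJECTION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The deterministic analysis of linearly constrained adaptive filters places the limit of the filter in the closure of the set of vectors that fit all but finitely many data. It assumes that the common solutions have an interior point relative to the constraint set. We determine how far this assumption can be relaxed for projection-type algorithms whose step is at least a fixed multiple of the distance to the current solution set. A closed convex set of common solutions guarantees the conclusion if and only if it is a hyperplane of the constraint set or its *forgetting constant*, a triangular bilinear bound, is finite. We then evaluate this constant for one-sided data with nonnegative inputs, under an angle condition between the inputs and the constraint. With $m$ linear constraints, no interior point is needed, and the worst-case constant in the resulting error bound has exact order $\log m$ when the angle bound is a fixed small constant. With any ideal stopband constraint bounded away from frequency zero, the filter still converges strongly, but the conclusion can fail.

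## 1. INTRODUCTION

An adaptive filter sees each datum once, and later updates may undo what that datum taught it. Convergence of the filter therefore does not show that its limit is close to a vector consistent with the data. The analysis of the adaptive projected subgradient method (APSM) [2] contains a separate statement to this effect:

$$\hat u:=\lim_{k\to\infty}u_k\in\overline{\liminf_{k\to\infty}\Omega_k},\qquad \liminf_{k\to\infty}\Omega_k:=\bigcup_{K}\bigcap_{k\ge K}\Omega_k, \tag{1}$$

where $\Omega_k$ is the solution set at time $k$. It is proved when $\bigcap_k\Omega_k$ has an interior point. Yukawa and Yamada [1, Theorem 1(d)] extended (1) to filters confined to a linear variety $V$, asking only for an interior point relative to $V$.

APSM has since been extended to quasi-nonexpansive constraints [3] and to perturbed iterations [4]. The role of interior points and of codimension in the *convergence* of Fejér monotone sequences is studied in [5, 6]. To our knowledge, no necessary and sufficient condition for (1) has been given. The question is delicate in infinite dimensions, where sets as large as the nonnegative cone have no interior.

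In this paper, we give such a condition (Theorem 1) for the class of iterations defined in Section 2.2. When it fails, the limit can be almost as far from $\liminf\Omega_k$ as the initial point is from the given set of common solutions. The condition is strictly weaker than having an interior point, but only sets with an interior point retain it under all small changes of the inner product (Theorem 2). For one-sided data, it becomes a property of the linear constraint and the admissible inputs, for which we obtain matching upper and lower bounds (Theorem 3).

The logarithms below come from triangular truncation of matrices. This classical phenomenon also underlies the Menshov–Rademacher theorem [7] and the theory of the Macaev ideal [8]. Our contribution is to show that it governs (1).

## 2. PRELIMINARIES

We collect the tools first and then specify the algorithms.

### 2.1 Notation and Tools

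Let $\mathcal H$ be a real Hilbert space and $V$ a translate of a closed subspace $M$. For a nonempty closed convex set $C$, $P_C$ is the metric projection and $d(\cdot,C)$ the distance. For a finite family $f=(f_j)$ of vectors, put
$$U(f):=\max_{|t_j|\le1}\Big\|\sum_jt_jf_j\Big\|=\max_{\pm}\Big\|\sum_j\pm f_j\Big\|.$$
Then $\sum_j|\langle f_j,x\rangle|\le U(f)\|x\|$, and averaging over signs gives $\sum_j\|f_j\|^2\le U(f)^2$. For a compact operator $B$ with singular values $s_1(B)\ge s_2(B)\ge\cdots$, the Macaev norm is
$$\|B\|_\omega:=\sum_{n\ge1}\frac{s_n(B)}{2n-1}.$$
An orthogonal projection of rank $m\geq1$ satisfies $2\|B\|_\omega\le2+\log(2m-1)$.

We use two standard facts.

**Fact 1 (Little Grothendieck theorem [9]).** *For every finite family $f$, there is a probability vector $\mu$ such that $\|\sum t_jf_j\|^2\le\frac\pi2U(f)^2\sum\mu_jt_j^2$ for all real $t_j$.*

**Fact 2.** *The Volterra integration operator on $L^2[0,2]$ has singular values $4/((2n-1)\pi)$. The $N\times N$ matrix $T_N:=N^{-1}(1_{k\le j})_{k,j}$ has singular values*
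$$s_n(T_N)=\Big(2N\sin\frac{(2n-1)\pi}{4N+2}\Big)^{-1}\ge\frac{2}{(2n-1)\pi},\qquad 1\le n\le N.$$

The next lemma is a form of the classical truncation estimates [7, 8].

**Lemma 1.** *For finite families $f,g$ and compact $B$,*
$$\Big|\sum_{k\le j}\langle f_k,Bg_j\rangle\Big|\le2\|B\|_\omega U(f)U(g).$$

*Proof:* By Fact 1, $f_k=\sqrt{\mu_k}Fe_k$ and $g_j=\sqrt{\nu_j}Ge_j$, where $\mu,\nu$ are probability vectors, $(e_k)$ is the standard basis, and $\|F\|\|G\|\le\frac\pi2U(f)U(g)$. The sum is the Hilbert–Schmidt inner product of $F^*BG$ with $T:=(\sqrt{\mu_k\nu_j}\,1_{k\le j})$.

Divide $[0,2]$ into consecutive intervals of lengths $\mu_1,\nu_1,\mu_2,\nu_2,\dots$. Testing the kernel $1_{x<y}$ against their normalized indicators gives $T$. Hence $s_n(T)\le4/((2n-1)\pi)$, and von Neumann's trace inequality completes the proof. □

### 2.2 Three Algorithms and Their Runs

Let $C_k\subset\mathcal H$ be closed convex sets with $\Omega_k:=C_k\cap V\ne\emptyset$. Let $u_0\in V$ and $\lambda_k\in[\varepsilon_1,2-\varepsilon_2]$, where $\varepsilon_1,\varepsilon_2\in(0,1]$. Write $p_k:=P_{C_k}(u_k)-u_k$ and $u_{k+1}=u_k+d_k$. With one set per instant, the *projected*, *embedded-constraint* and *constrained* algorithms of [1, Section 4.2] are, respectively,

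$$d_k=\lambda_kP_Mp_k,\qquad d_k=\lambda_k\frac{\|p_k\|^2}{\|P_Mp_k\|^2}P_Mp_k,\qquad d_k=\lambda_k\big(P_{\Omega_k}(u_k)-u_k\big), \tag{2}$$

with $d_k=0$ if $p_k=0$.

**Definition 1 (Runs).** *Let $Z\subset V$ be nonempty, closed and convex. A run over $Z$ consists of points $u_k\in V$ and closed convex sets $Z\subset\Omega_k\subset V$ such that, for some $\alpha,\beta>0$, the steps $d_k=u_{k+1}-u_k$ satisfy*

(R1) $\|u_{k+1}-z\|^2\le\|u_k-z\|^2-\alpha\|d_k\|^2$ *for all* $z\in\Omega_k$,

(R2) $d(u_k,\Omega_k)\le\beta\|d_k\|$.

*The run is sound if it converges strongly and* (1) *holds.*

For $z\in\Omega_k$ we have $\langle P_Mp_k,z-u_k\rangle\ge\|p_k\|^2$. Each step in (2) therefore satisfies $\langle d_k,z-u_k\rangle\ge\|d_k\|^2/\lambda_k$, which gives (R1). The constrained algorithm always satisfies (R2), with $\beta=1/\varepsilon_1$. If

$$d(u_k,\Omega_k)\le c\,d(u_k,C_k)\quad\text{for all }k, \tag{3}$$

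then the choice $z=P_{\Omega_k}(u_k)$ gives $\|P_Mp_k\|\ge d(u_k,\Omega_k)/c^2$. In that case the other two algorithms satisfy (R2) with $\beta=c^2/\varepsilon_1$.

Condition (R2) is stronger than what [1] requires of general cost functions. Our positive results concern runs only.

## 3. A CHARACTERIZATION OF SOUNDNESS

Throughout this section we take a point of $Z$ as the origin, so that $0\in Z\subset V=M$.

### 3.1 The Forgetting Constant — Definition and Meaning

Let $\mathcal A$ be the cone of continuous affine functions $\varphi:M\to\mathbb R$ that are nonnegative on $Z$. Put $\|\varphi\|:=\max\{\|\nabla\varphi\|,|\varphi(0)|\}$, so that $|\varphi(x)|\le\|\varphi\|(1+\|x\|)$. A finite family in $\mathcal A$ is *normalized* if its sum has norm at most one.

**Definition 2 (Forgetting constant).** *With suprema taken over all $n$ and all normalized families $(\psi_k)_{k=1}^n$ and $(\varphi_j)_{j=1}^n$, define*
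$$\tau(Z):=\sup\Big(-\sum_{k\le j}\langle\nabla\psi_k,\nabla\varphi_j\rangle\Big),\qquad \sigma(Z):=\sup U\big((\nabla\varphi_j)_j\big).$$

Think of $\nabla\varphi_j$ as the $j$th step and of $\psi_k\ge0$ as the $k$th datum. Then $\tau$ measures the total damage that the steps do to earlier data. Changing the origin within $Z$ replaces $\|\cdot\|$ by an equivalent norm, so it does not affect the finiteness of $\tau$ or $\sigma$.

For cones, finiteness of $\sigma$ is normality of the dual cone, and part (a) below is the familiar duality between generating and normal cones.

**Lemma 2.**

*(a) Let $\mathbb B$ be the closed unit ball of $M$ and $Z_1:=Z\cap\mathbb B$. If $Z_1-Z_1\supset w\mathbb B$, then $\sigma\le4/w$. Such a $w>0$ exists whenever $\operatorname{aff}Z=M$.*

*(b) If $Z$ lies in a closed hyperplane of $M$, then $\sigma=\infty$.*

*(c) $\sigma\le3+2\sqrt{1+\tau}$.*

*Proof:* (a) For a unit vector $x$, write $wx=z-z'$ with $z,z'\in Z_1$. A normalized family satisfies
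$$w\sum_j|\langle\nabla\varphi_j,x\rangle|\le\sum_j\big(\varphi_j(z)+\varphi_j(z')\big)\le4.$$
The set $Z_1-Z_1$ is weakly compact, convex and symmetric. If $\operatorname{aff}Z=M$, it is absorbing, so it contains a ball about $0$ by Baire's theorem.

(b) For $e\perp Z$, the family $(\langle e,\cdot\rangle,-\langle e,\cdot\rangle)$ is normalized, however large $e$ is.

(c) Given a normalized family and a choice of signs, let $\varphi$ and $\varphi'$ be the sums of the terms with sign $+$ and $-$. Call their gradients $f$ and $f'$. The families $(\psi_1,\psi_2)=(\varphi',\varphi)$ and $(\varphi_1,\varphi_2)=(\varphi,\varphi')$ give
$$\tau\ge\|f'\|^2-2\langle f+f',f'\rangle\ge\|f'\|^2-2\|f'\|.$$
Hence $\|f-f'\|\le1+2\|f'\|\le3+2\sqrt{1+\tau}$. □

### 3.2 A Necessary and Sufficient Condition

**Theorem 1.** *Let $Z\subset V$ be nonempty, closed and convex.*

*(a)* **Error bound:** *If $\sigma(Z)<\infty$, every run over $Z$ converges strongly to some $\hat u$. If $\tau(Z)<\infty$, every run over $Z$ is sound, and for all $K$,*
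$$d\Big(\hat u,\bigcap_{k\ge K}\Omega_k\Big)\le R^2(\tau+\beta\sigma^2)\,\|\hat u-u_K\|,\qquad R:=\max\{1,\|u_0\|\}. \tag{4}$$
*If $Z$ is a cone with apex $0$, the factor $R^2$ can be omitted.*

*(b)* **Failure:** *Let $\tau(Z)=\infty$, $u_0\in\overline{\operatorname{aff}}\,Z\setminus Z$ and $\varepsilon>0$, and let the step sizes be given. There are half-spaces $C_k\supset Z$ for which the three algorithms in* (2) *generate the same strongly convergent run, and*
$$\|\hat u-u_0\|\le\varepsilon,\qquad d\big(\hat u,\overline{\liminf\Omega_k}\big)\ge d(u_0,Z)-\varepsilon. \tag{5}$$

*(c)* **Characterization:** *All runs over $Z$ are sound if and only if $\tau(Z)<\infty$ or $Z$ is a closed hyperplane of $V$.*

We count the whole space as a half-space. The failure in (5) is the largest possible, because (R1) bounds that distance by $d(u_0,Z)$.

*Proof of* (a): Put $\varphi_k(z):=\frac12(\|u_k-z\|^2-\|u_{k+1}-z\|^2)$. By (R1), $\varphi_k\in\mathcal A$ and $\|u_k\|\le R$. Also $\nabla\varphi_k=d_k$, and telescoping gives
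$$\Big\|\sum_{K\le k<L}\varphi_k\Big\|\le R\|u_L-u_K\|\le2R^2. \tag{6}$$
Grouping the $\varphi_k$ into consecutive blocks, we obtain $\sum_i\|u_{k_{i+1}}-u_{k_i}\|^2\le4\sigma^2R^4$ for every increasing sequence $(k_i)$. Thus $(u_k)$ is Cauchy if $\sigma<\infty$.

Now let $\tau<\infty$, so that $\sigma<\infty$ by Lemma 2(c). Fix $K<L$ and suppose that $\rho:=d(u_L,\bigcap_{K\le k<L}\Omega_k)>0$. All sums below run over $[K,L)$. For $t>0$, let $y_t$ minimize
$$\|y-u_L\|^2+t\sum_k d(y,\Omega_k)^2$$
over $M$, and put $\rho_t:=\|y_t-u_L\|$. Comparison with $y=0$ shows that $y_t$ is bounded and that $d(y_t,\Omega_k)\to0$ as $t\to\infty$. Its weak cluster points therefore lie in every $\Omega_k$, and $\liminf_{t\to\infty}\rho_t\ge\rho$.

Optimality gives $y_t-u_L=\sum f_k$ with $f_k:=t(P_{\Omega_k}(y_t)-y_t)$. For large $t$, define
$$\psi_k(x):=\rho_t^{-1}\langle f_k,x-P_{\Omega_k}(y_t)\rangle.$$
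Then $\psi_k\ge0$ on $\Omega_k$, $\psi_k(y_t)\le0$, and $\sum\nabla\psi_k=(y_t-u_L)/\rho_t$. Hence $\sum\psi_k(u_L)\le-\rho_t$ and $\|\sum\psi_k\|\le R$. By (R2), $\psi_k(u_k)\ge-\beta\|\nabla\psi_k\|\|d_k\|$. The Cauchy–Schwarz inequality and (6) now yield
$$\rho_t\le-\sum_k\psi_k(u_k)-\sum_{k\le j}\langle\nabla\psi_k,d_j\rangle\le R^2(\beta\sigma^2+\tau)\|u_L-u_K\|.$$
The same bound holds for $\rho$.

As $L\to\infty$, the projections of $u_L$ onto $\bigcap_{K\le k<L}\Omega_k$ have a weak cluster point in $\bigcap_{k\ge K}\Omega_k$. This proves (4), and $K\to\infty$ gives (1). If $Z$ is a cone, the linear parts of $\psi_k$ and $\varphi_k$ belong to $\mathcal A$. Applying Definition 2 to them removes $R$.

*Proof of* (b): Let $Y$ be the closed linear span of $Z$, and put
$$g:=\frac{P_Z(u_0)-u_0}{d(u_0,Z)^2}\in Y,\qquad \varphi_*(x):=\langle g,x-P_Z(u_0)\rangle.$$
Then $\varphi_*\in\mathcal A$ and $\varphi_*(u_0)=-1$, and the half-space $\{\varphi_*\ge0\}$ is at distance $d(u_0,Z)$ from $u_0$. We keep the filter near $u_0$ while forcing $\liminf\Omega_k\subset\{\varphi_*\ge0\}$.

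We specify half-spaces $\Omega_k$ of $M$ and take $C_k=\Omega_k+M^\perp$, so that the three algorithms coincide. Fix any $\Lambda\ge1/\varepsilon_1$. Two operations are available at a current point $u$ with $\varphi_*(u)\in[-2,-\frac12]$.

- A *move* uses $\chi\in\mathcal A$ with $\chi(u)\le-\Lambda\|\nabla\chi\|^2$. Every $z\in Z$ then satisfies
$$\langle\nabla\chi,z-u\rangle\ge\Lambda\|\nabla\chi\|^2. \tag{7}$$
So $\Omega_k:=\{x:\langle\nabla\chi,x-u\rangle\ge\|\nabla\chi\|^2/\lambda_k\}$ contains $Z$, and it sends $u$ to $u+\nabla\chi$.

- A *check* uses $\psi\in\mathcal A$ with $\psi(u)\ge0$. The set $\Omega_k:=\{\psi-(\psi(u)/\varphi_*(u))\varphi_*\ge0\}$ contains $Z$ and $u$, so the filter stays where it is. If $y\in\Omega_k$ and $\varphi_*(y)<0$, then $\psi(y)\ge\frac12\psi(u)|\varphi_*(y)|$.

Consequently, if $\varphi_*(y)<0$ and $y$ satisfies checks $\psi_i$ made at points $x_i$, then
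$$|\varphi_*(y)|\sum_i\psi_i(x_i)\le2\Big\|\sum_i\psi_i\Big\|(1+\|y\|). \tag{8}$$

*Step 1: following a prescribed path.* Let $|\varphi_*(u)+1|\le\frac14$ and $\varphi_1,\dots,\varphi_n\in\mathcal A$. Put
$$v_j:=u+\sum_{i<j}\nabla\varphi_i,\qquad U:=U\big((\nabla\varphi_j)_j\big),\qquad E:=16\Lambda\Big(U^2+\sum_j\varphi_j(v_j)_+\Big).$$
We claim that if $E$ is small enough, in terms of $\Lambda$ and $\|g\|$ only, then moves take $x_1=u$ through points
$$x_j=v_j+\xi_jg,\qquad 0\le\xi_j\le E,\qquad 1\le j\le n+1. \tag{9}$$

To see this, define
$$c_j:=4\big(\varphi_j(v_j)_++2\Lambda\|\nabla\varphi_j\|^2+E|\langle\nabla\varphi_j,g\rangle|\big),$$
and let $\chi_j:=\varphi_j+c_j\varphi_*$ and $\xi_j:=\sum_{i<j}c_i$. For small $E$ we have $\sum c_j\le E/2+4EU\|g\|\le E$, so $\|x_j-u\|\le U+E\|g\|$. We may also assume that $\varphi_*(x_j)\in[-2,-\frac12]$ and $2\Lambda E\|g\|^2\le\frac14$. Then
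$$\begin{aligned}\chi_j(x_j)+\Lambda\|\nabla\chi_j\|^2&\le\varphi_j(v_j)+E|\langle\nabla\varphi_j,g\rangle|-\tfrac12c_j+2\Lambda\|\nabla\varphi_j\|^2+2\Lambda c_j^2\|g\|^2\\&\le\tfrac14c_j-\tfrac12c_j+\tfrac14c_j=0.\end{aligned}$$
Thus $\chi_j$ is a move from $x_j$ to $x_{j+1}$.

*Step 2: an excursion.* Let $u\in Y$, $|\varphi_*(u)+1|\le\frac14$ and $\delta>0$. We construct finitely many operations that start at $u$, stay within $\delta$ of $u$, and end in $Y$, such that every $y$ satisfying their checks obeys
$$\varphi_*(y)\ge-\delta(1+\|y\|). \tag{10}$$

Suppose first that $\sigma<\infty$, and put $\bar\sigma:=\max\{1,\sigma\}$. Every subfamily of a normalized family has a sum of norm at most $\bar\sigma$. Let $\tau_n$ be the supremum defining $\tau$, restricted to length $n$. Then $\tau_n\le n\sigma^2$ and $\tau_n\to\infty$. Choose normalized families $(\psi_k)$ and $(\varphi_j)$ of length $n$ that attain at least $\tau_n/2$, and apply Step 1 to $(t\varphi_j)$ with $t:=\tau_n^{-2/3}$.

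For large $n$ we have $\|v_{n+1}\|\le\|u\|+1$, and $v_j=v_{n+1}-t\sum_{i\ge j}\nabla\varphi_i$. For any index set $S$, the definition of $\tau_n$, applied with $(1_S(j)\varphi_j/\bar\sigma)_j$ as the first family, gives
$$\sum_{j\in S}t\varphi_j(v_j)\le t\bar\sigma(2+\|u\|)+t^2\bar\sigma\tau_n\longrightarrow0.$$
Since also $U\le t\sigma$, we have $E\to0$. On the other hand, (9) gives
$$\sum_k\psi_k(x_k)\ge\tfrac12t\tau_n-(2+\|u\|)-E\sigma\|g\|\longrightarrow\infty.$$
Make the check $\psi_k$ at $x_k$ whenever $\psi_k(x_k)\ge0$. The sum of the functions checked has norm at most $\bar\sigma$, so (8) gives (10) for large $n$. Here $Y=M$ by Lemma 2(b).

Suppose next that $\sigma=\infty$. For every $t>0$ there are $\varphi,\varphi'\in\mathcal A$ with
$$\|\nabla\varphi\|=1,\qquad\|\varphi+\varphi'\|\le t^2,\qquad\nabla(\varphi+\varphi')\in Y,\qquad|\varphi(u)|\le t^2.$$
If $Y\ne M$, take $\varphi=-\varphi'=\langle e,\cdot\rangle$ with a unit vector $e\perp Y$. If $Y=M$, grouping terms by sign and rescaling gives a sequence of pairs with $\|\nabla\varphi\|=1$ and $\|\varphi+\varphi'\|\to0$. Since $0\le\varphi\le\varphi+\varphi'$ on $Z$, these functions $\varphi$ tend to zero pointwise on $Z$. Being affine and 1-Lipschitz, they do so on all of $Y$.

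Apply Step 1 to $(t\varphi,2t\varphi',t\varphi)$. As $t\to0$, we have $E=O(t^2)$ and
$$x_2=u+t\nabla\varphi+O(t^2),\qquad x_3=u-t\nabla\varphi+O(t^2),\qquad x_4\in Y.$$
Check $\varphi$ at $x_2$ and $\varphi'$ at $x_3$. Both values are $t+O(t^2)$, so (8) gives (10) for small $t$.

*Step 3: concatenation.* We may assume that $\varepsilon\le d(u_0,Z)/4$. Perform successive excursions with $\delta=2^{-i}\varepsilon$, $i\ge1$. Each starts within $\varepsilon$ of $u_0$, so Step 2 applies. The resulting sequence is Cauchy, and $\|\hat u-u_0\|\le\varepsilon$. Every $y\in\liminf\Omega_k$ satisfies (10) for arbitrarily small $\delta$, so $\varphi_*(y)\ge0$. This proves (5).

*Proof of* (c): If $\tau<\infty$, use (a). If $Z=e^\perp$ with $\|e\|=1$, then (R1) forces every $d_k$ to be parallel to $e$. Moreover, $\Omega_k=Z+J_ke$ for a closed interval $J_k\ni0$. The numbers $t_k:=\langle u_k,e\rangle$ have nonincreasing moduli and vanishing increments, so they converge to some $\hat t$. By (R2), $d(\hat t,J_k)\to0$. Hence for every $\theta\in[0,1)$, the point $\theta\hat t$ eventually lies in $J_k$, which gives (1).

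Conversely, suppose that $\tau=\infty$ and that $Z$ is not a hyperplane. If $Z$ is not a subspace, (b) provides an unsound run. Otherwise $Z$ has codimension at least two, because $\tau(M)=0$. Choose orthonormal $e,e'\perp Z$ and apply (b) to
$$Z':=\{x:\langle e,x\rangle=0,\ \langle e',x\rangle\ge0\}\supset Z.$$
This set has $\tau(Z')=\infty$ by Lemma 2(b) and (c). □

**Remark 1.** The runs in (b) come from the constraint-embedding costs $d(\cdot,C_k)$. These have subgradients of norm at most one and equal the distance to their zero sets. The relative interior point is thus the only ingredient of the proof of [1, Theorem 1(d)] that is missing. Assuming strong convergence does not make up for it.

## 4. EVALUATIONS OF THE FORGETTING CONSTANT

We treat arbitrary sets in Section 4.1. Section 4.2 turns to one-sided data, where the effect of the linear constraint can be isolated.

### 4.1 Arbitrary Sets of Common Solutions

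**Theorem 2.** *Let $Z\subset V$ be nonempty, closed and convex.*

*(a)* **Finite dimension:** *If $1\le\dim M=N<\infty$, then $\tau\le\sigma^2(2+\log(2N-1))$.*

*(b)* **Stability:** *If $Z$ has an interior point relative to $V$, then $\tau(Z)<\infty$ for every equivalent inner product on $M$. Otherwise, for every $\varepsilon\in(0,1)$ there is a self-adjoint $B$ with $\|B\|\le\varepsilon$ such that $\tau(Z)=\infty$ for the inner product $\langle(I+B)^{-1}\cdot,\cdot\rangle$.*

*Proof of* (a): Apply Lemma 1 with $B=I$ on $M$.

*Proof of* (b): If $Z$ contains a ball of radius $r$, place the origin at its center. Then $\|\nabla\varphi\|\le\varphi(0)/r$ on $\mathcal A$, so $\tau\le r^{-2}$. Interior points are preserved by equivalent inner products.

Suppose that $Z\ni0$ has no interior point. If $\tau=\infty$, take $B=0$. Otherwise, the span of $Z$ is dense by Lemma 2. We construct orthonormal vectors $e_n$ and functions $\chi_n\in\mathcal A$ with
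$$\|\nabla\chi_n-e_n\|\le2^{-n},\qquad\chi_n(0)\le2^{-n}. \tag{11}$$

Given $e_1,\dots,e_{n-1}$ and $\delta>0$, choose $z_1,\dots,z_p\in Z$ whose span comes within $\delta$ of each $e_i$. The barycenter $z$ of $0,z_1,\dots,z_p$ is not an interior point. Separating a nearby exterior point from $Z$ gives $\chi_n\in\mathcal A$ with unit gradient and with $\chi_n(z)$ as small as we wish. The values of $\chi_n$ at $0,z_1,\dots,z_p$ lie in $[0,(p+1)\chi_n(z)]$. We can therefore arrange that $\chi_n(0)\le\delta$ and $|\langle\nabla\chi_n,e_i\rangle|\le2\delta$ for $i<n$. For small $\delta$, orthonormalization gives (11).

Split $(e_n)$ into disjoint groups of sizes $2N$, $N=1,2,\dots$. Let $O_N$ be the orthogonal polar factor of $T_N$. Define $B$ to be
$$-\varepsilon\begin{pmatrix}0&O_N\\O_N^{\mathsf T}&0\end{pmatrix}$$
on the span of the $N$th group, and zero on the orthogonal complement of all the groups. Let $(\psi_k)$ and $(\varphi_j)$ be the functions $\chi_n/\sqrt N$ from the first and second halves of the $N$th group. Their sums are bounded independently of $N$.

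In the new inner product, the pairing of their gradients equals $\langle\nabla\psi_k,(I+B)\nabla\varphi_j\rangle$, where $\nabla$ still denotes the original gradient. The errors in (11) are summable, and all partial sums of the two families are bounded. Hence
$$-\sum_{k\le j}\langle\nabla\psi_k,(I+B)\nabla\varphi_j\rangle=\varepsilon\sum_ns_n(T_N)+O(1),$$
which tends to infinity by Fact 2. □

**Remark 2.** The nonnegative cone of $\ell^2$ has no interior point and has $\tau=0$. The change of inner product in (b) therefore cannot be omitted.

### 4.2 One-Sided Data under Linear Constraints

Let $A\subset\mathcal H$ be a closed convex cone of admissible inputs, with $\langle a,b\rangle\ge0$ for all $a,b\in A$. Examples are the nonnegative vectors in $\mathbb R^N$ or $\ell^2$, and the closed convex cone generated by the kernel functions of a Gaussian kernel. Let $A^*:=\{x:\langle a,x\rangle\ge0\ \forall a\in A\}$.

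We call the data *one-sided* if $C_k+A^*\subset C_k$ for all $k$. The basic case is $C_k=\{x:\langle a_k,x\rangle\ge y_k\}$ with $a_k\in A$. The data are *consistent* if $\bigcap_k\Omega_k\ne\emptyset$. We impose the angle condition
$$\|P_Ma\|\ge\gamma\|a\|\quad\text{for all }a\in A, \tag{12}$$
for some $\gamma\in(0,1]$. This is the condition discussed in [1, Remark 1], imposed on all admissible inputs. When $M$ has finite codimension, a compactness argument shows that it amounts to $A\cap M^\perp=\{0\}$. Put $\tau_M:=\tau(M\cap A^*)$, with the origin at the apex.

**Theorem 3.**

*(a)* **The optimal constant:** *Assume* (12). *On consistent one-sided data, each algorithm in* (2) *converges strongly. If $\tau_M<\infty$, then* (1) *holds and*
$$d\Big(\hat u,\bigcap_{k\ge K}\Omega_k\Big)\le\big(\tau_M+\varepsilon_1^{-1}\gamma^{-4}\big)\|\hat u-u_K\|. \tag{13}$$
*No constant smaller than $\tau_M$ is valid in* (13) *for all such data. If $\tau_M=\infty$, each algorithm violates* (1) *on some such data.*

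*(b)* **Finitely many constraints:** *If* (12) *holds and $M$ has codimension $m\ge1$, then*
$$\tau_M\le\gamma^{-2}\big(2+\log(2m-1)\big).$$
*For every $m\ge1$, some $M\subset\mathbb R^{4m}$ of codimension $m$ satisfies* (12) *for nonnegative inputs with $\gamma=\frac13$ and has $\tau_M\ge\frac19\log(2m+1)$.*

*(c)* **An exact threshold:** *Let $A$ be the nonnegative cone of $\ell^2$. Pair up the coordinates, and let $M_0$ be the symmetry constraint that paired coordinates are equal. Let $\pi/4\ge\theta_1\ge\theta_2\ge\cdots\to0$. Consider all $M$ that satisfy* (12) *for some $\gamma$ and for which $P_M-P_{M_0}$ is compact with singular values $\sin\theta_1,\sin\theta_1,\sin\theta_2,\sin\theta_2,\dots$. All of them have $\tau_M<\infty$ if and only if*
$$\sum_n\frac{\theta_n}{n}<\infty.$$

*(d)* **Stopband constraints:** *Let $A$ be the nonnegative cone of $\ell^2(\mathbb Z)$. Let $S\subset[-\pi,\pi]$ be symmetric, of positive measure, and at positive distance from $0$. Let $M$ consist of the filters whose frequency response vanishes almost everywhere on $S$. Then* (12) *holds and $\tau_M=\infty$.*

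*Proof of* (a): The cone $P_MA$ is closed, by (12) and weak compactness. Its dual in $M$ is $M\cap A^*$, so by the bipolar theorem it is the dual of $M\cap A^*$. Hence
$$\tau_M=\sup\Big\{-\sum_{k\le j}\langle b_k,P_Ma_j\rangle:\ a_j,b_k\in A,\ \Big\|P_M\sum a_j\Big\|\le1,\ \Big\|P_M\sum b_k\Big\|\le1\Big\}. \tag{14}$$
Since inner products in $A$ are nonnegative,
$$U\big((a_j)_j\big)=\Big\|\sum a_j\Big\|\le\gamma^{-1}\Big\|P_M\sum a_j\Big\|. \tag{15}$$
In particular, $\sigma(M\cap A^*)\le1/\gamma$.

We next show that
$$\text{for every }h\in\mathcal H\text{ there is }y\in M\text{ with }y-h\in A^*\text{ and }\|y\|\le\|h\|/\gamma. \tag{16}$$
Otherwise, separate $h$ from the closed convex set $\{y\in M:\|y\|\le\|h\|/\gamma\}-A^*$. This gives $a\in A$ with $\langle a,h\rangle>\|h\|\|P_Ma\|/\gamma\ge\|h\|\|a\|$, which is impossible.

Applied to $h=p_k$, (16) gives (3) with $c=1/\gamma$. If $z_0$ is a common solution, each algorithm therefore generates a run over $z_0+(M\cap A^*)$ with $\beta=\varepsilon_1^{-1}\gamma^{-2}$. Theorem 1(a) gives convergence and (13).

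For the lower bounds, observe that for $0\ne a\in A$ the half-space
$$C_k=\{x:\langle a,x-u_k\rangle\ge\zeta/\lambda_k\} \tag{17}$$
produces the step $P_Ma$. Here $\zeta=\|a\|^2$ for the projected algorithm and $\zeta=\|P_Ma\|^2$ for the other two.

Take families as in (14), and use (17) to follow the path $x_{j+1}=x_j+P_Ma_j$. At each $x_j$, first present $\{x:\langle b_j,x-x_j\rangle\ge0\}$, which causes no update. After the last step, present $C_k=\mathcal H$ forever. These data are consistent. Indeed, (16) with $h=\sum a_j+\sum b_k$ gives $y\in M$ having a positive inner product with every nonzero normal, so $x_1+ty$ is a common solution for large $t$. Every common solution $z$ satisfies
$$\|z-\hat u\|\ge\sum_k\langle b_k,z-\hat u\rangle\ge\sum_k\langle b_k,x_k-\hat u\rangle=-\sum_{k\le j}\langle b_k,P_Ma_j\rangle,$$
while $\|\hat u-x_1\|\le1$. So no constant below $\tau_M$ is valid.

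If $\tau_M=\infty$, use the construction of Theorem 1(b) for $Z=M\cap A^*$ with $\Lambda=\varepsilon_1^{-1}\gamma^{-2}$. It applies because $Z\ne M$ and, by Lemma 2(b), $Z$ has dense span. All its normals belong to $P_MA$, so each check is the trace on $V$ of a one-sided half-space. Realize each move by (17). That half-space contains $Z$, by (7) and (12). The trajectory and the checks are unchanged, so (5) holds.

*Proof of* (b) *and* (c): Suppose that $B$ is compact and $\langle b,(P_M-B)a\rangle\ge0$ for all $a,b\in A$. Then (14), (15) and Lemma 1 give
$$\tau_M\le2\gamma^{-2}\|B\|_\omega.$$
The choice $B=-P_{M^\perp}$ proves the upper bound in (b). Since $P_{M_0}$ has nonnegative entries, the choice $B=P_M-P_{M_0}$ proves sufficiency in (c).

For the lower bounds, fix $\theta_1,\dots,\theta_N\in[0,\pi/4]$ and a singular value decomposition $T_N=\sum s_n(T_N)g_nh_n^{\mathsf T}$. Write vectors of $\mathbb R^{4N}$ as $(x,x',y,y')$. Let $M$ be defined by $y=y'$ and by orthogonality to the orthonormal vectors
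$$w_n:=2^{-1/2}\big(\cos\theta_n\,g_n,\ -\cos\theta_n\,g_n,\ \sin\theta_n\,h_n,\ \sin\theta_n\,h_n\big).$$
This subspace is obtained from $M_0=\{x=x',\,y=y'\}$ by rotating through the angles $\theta_n$ in mutually orthogonal planes. Hence $P_M-P_{M_0}$ has the eigenvalues $\pm\sin\theta_n$, and its other eigenvalues vanish.

To verify (12), let $a=(x,x',y,y')\ge0$ and put
$$p:=\frac{x+x'}{\sqrt2},\qquad q:=\frac{x-x'}{\sqrt2},\qquad r:=\frac{y+y'}{\sqrt2}.$$
Then $\|q\|\le\|p\|$ and $\|P_Ma\|^2=\|p\|^2+W^2$, where
$$W^2:=\sum_n\big(\cos\theta_n\langle r,h_n\rangle-\sin\theta_n\langle q,g_n\rangle\big)^2.$$
It follows that $\|r\|\le\sqrt2\,W+\|q\|\le\sqrt3\,\|P_Ma\|$. Thus $\|a\|^2\le2\|p\|^2+2\|r\|^2\le8\|P_Ma\|^2$, and (12) holds with $\gamma=\frac13$.

In (14), take $b_k=N^{-1/2}(e_k,0,0,0)$ and $a_j=(2N)^{-1/2}(0,0,e_j,e_j)$. Both families have sums of norm one, and $-\langle b_k,P_Ma_j\rangle=\sum_n\langle b_k,w_n\rangle\langle w_n,a_j\rangle$. By Fact 2,
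$$\tau_M\ge\frac1{\sqrt2}\sum_{n=1}^N\cos\theta_n\sin\theta_n\,s_n(T_N)\ge\frac1{\sqrt2\,\pi}\sum_{n=1}^N\frac{\sin2\theta_n}{2n-1}. \tag{18}$$

For (b), take $N=m$ and $\theta_n=\pi/4$, and drop the constraints $y=y'$. This leaves codimension $m$ and preserves (12) and (18). Since $\sum_{n\le m}(2n-1)^{-1}\ge\frac12\log(2m+1)$, we obtain $\tau_M\ge\frac19\log(2m+1)$.

For necessity in (c), suppose that $\sum\theta_n/n=\infty$. Split $(\theta_n)$ into consecutive finite blocks such that the right side of (18) is at least $i$ for the $i$th block. The direct sum of the corresponding subspaces has the prescribed singular values, satisfies (12) with $\gamma=\frac13$, and has $\tau_M=\infty$.

*Proof of* (d): Let $\Pi:=[-\pi,\pi]\setminus S\supset[-\omega,\omega]$, with $\omega>0$. Then $P_M$ is convolution with the Fourier coefficients $h(n)$ of $1_\Pi$. They are real and even, and $0<h(0)<1$.

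Condition (12) follows from Wiener's classical argument. The function $(1-|\theta|/\omega)_+$ is at most $1_\Pi$ and has nonnegative Fourier coefficients, the zeroth being $\omega/2\pi$. Hence $\|P_Ma\|^2\ge(\omega/2\pi)\|a\|^2$ for $a\ge0$.

Suppose that $\tau_M<\infty$. For finitely supported nonnegative unit vectors $a$ and $b$, put
$$Q(b,a):=\sum_{k\le j}b(k)h(j-k)a(j).$$
Applying (14) to the coordinate components of $a$ and $b$ gives $Q(b,a)\ge-\tau_M$. Reversing the order and shifting one index gives the same bound for the sum over $k>j$. The two sums add up to $\langle b,P_Ma\rangle\le1$, so $|Q(b,a)|\le1+\tau_M$. Splitting arbitrary vectors into positive and negative parts shows that $Q$ is a bounded form on $\ell^2(\mathbb Z)$. Its symbol is therefore bounded, and
$$G(z):=h(0)+2\sum_{n\ge1}h(n)z^n$$
is a bounded analytic function on the unit disc, with $\operatorname{Re}G=1_\Pi$ almost everywhere on the circle.

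This contradicts the classical unboundedness of the conjugate of a nontrivial indicator [10]. Directly, $\sin(\pi G)$ is bounded and analytic, and its real part vanishes almost everywhere on the circle. The mean value property then gives $\sin(\pi h(0))=0$, which is false. □

**Remark 3.** The examples in Theorem 3(b) have $\dim M=3m$ and $\sigma\le3$. The logarithm in Theorem 2(a) is therefore also necessary.

## 5. CONCLUSION

For iterations satisfying (R1) and (R2), we have identified all closed convex sets of common solutions that guarantee the limit-point property (1). They are the hyperplanes of the constraint set and the sets with finite forgetting constant. For one-sided data under the angle condition, finitely many linear constraints preserve (1) without any interior point, at a cost that is logarithmic in their number and unavoidable in the worst case. Infinitely many constraints, including ideal stopbands, can destroy (1) while leaving strong convergence intact.
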